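\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Shor Enough? Counterexamples and a Sharp Convergence Threshold for the $r$-Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shor's $r$-algorithm minimizes a non-smooth convex function by dilating the space by a factor $\alpha$ along the difference of consecutive subgradients. Whether it always converges is a long-standing question. We show that it does not: with its standard step rule and recommended parameters, it fails on a polyhedral function of six variables. We then replace the sign test in its line search by the correlation test of the GradaGrad method, and determine when this repairs it. In dimension $d$, the threshold for convergence on all convex functions is $\alpha-1=\Theta(1/d)$. With the sign test, the same method fails for every $\alpha>1$ once $d\ge7$.
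\end{abstract}

\section{Introduction}
Our setting is the unconstrained problem
\[
\min_{x\in\R^d} f(x),
\]
where $f$ is convex, possibly non-smooth, and accessed through subgradients. One of the oldest practical methods for it is the $r$-algorithm of \citet{shor71}. It searches along $-A_k^{-1}g_k$, where $g_k\in\partial f(x_k)$, and builds the matrix from \emph{differences} of subgradients:
\begin{equation}\label{eq:dil}
A_{k+1}=A_k+(\alpha^2-1)\frac{y_ky_k^T}{\|y_k\|^2_{A_k^{-1}}},\qquad y_k=g_{k+1}-g_k .
\end{equation}
We call this update a dilation along $y_k$.

The standard implementation \citep{stetsyuk17} takes trial steps of length $h$ until the new subgradient $g$ passes the \emph{sign test} $\ip{g}{g_k}_{A_k^{-1}}\le0$. It multiplies $h$ by $q_2$ after every $n_h$ trial steps of a search, and by $q_1$ if one step was enough. For non-smooth problems the recommended values are $\alpha\in[2,4]$, $q_1=1$ and $n_h\in\{2,3\}$.

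The weak point of the method is its theory. After more than fifty years of use, it has to our knowledge remained open whether it converges on all convex functions, and for which $\alpha$.

We answer this question for the family in Algorithm~\ref{alg}. The choice $\rho=\infty$ is the sign test. A finite $\rho$ ends the search once
\begin{equation}\label{eq:v}
v=\|g_k\|^2_{A_k^{-1}}-\rho\ip{g}{g_k}_{A_k^{-1}}\ \ge\ 0 .
\end{equation}
Up to the order of the two gradients, $v$ is the quantity whose sign controls the GradaGrad method of \citet{gradagrad}. We prove the following.
\begin{itemize}
\item The standard implementation with recommended parameters can fail in $\R^6$, however large the initial step and however close the start is to a minimizer.
\item With $\rho=\infty$, Algorithm~\ref{alg} can fail in $\R^7$ for every $\alpha>1$.
\item With $\rho=3/2$, it converges on all convex functions if $\alpha\le1+c/d$. Above $1+C/d$, no choice of its other parameters makes it do so.
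\end{itemize}
Section~\ref{sec:test} explains what the test \eqref{eq:v} provides, Section~\ref{sec:main} states the results precisely, and Section~\ref{sec:example} walks through the simplest counterexample. All proofs are in the appendix.

\begin{algorithm}[t]
\caption{The $r$-algorithm with a correlation test}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0$, $h_0>0$, $\alpha>1$, $q\ge1$, $\rho\in(1,\infty]$
\STATE Set $A_0=I$ and take $g_0\in\partial f(x_0)$
\FOR{$k=0,1,\dots$}
\STATE $p_k=A_k^{-1}g_k/\|g_k\|_{A_k^{-1}}$, \quad $m_k=0$
\REPEAT
\STATE $m_k=m_k+1$, \quad take $g\in\partial f(x_k-m_kh_kp_k)$
\UNTIL{$\ip{g}{g_k}_{A_k^{-1}}\le\rho^{-1}\|g_k\|^2_{A_k^{-1}}$}
\STATE $x_{k+1}=x_k-m_kh_kp_k$, \quad $g_{k+1}=g$, \quad $h_{k+1}=qh_k$
\STATE Form $A_{k+1}$ by \eqref{eq:dil}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Notation and Assumptions}
The function $f:\R^d\to\R$ is convex and attains its minimum $f_*$ at some $x_*$. The oracle may return any subgradient. A zero subgradient ends the run at a minimizer, so we assume none occurs. We write $\ip xy_B=x^TBy$, $\|x\|_B^2=\ip xx_B$ and $\lambda=\alpha^2-1$. The \emph{evaluated points} are $x_0$ and all trial points. Vector inequalities are entrywise. In terms of $H_k=A_k^{-1}$, the dilation satisfies
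\begin{equation}\label{eq:inv}
H_{k+1}=H_k-(1-\alpha^{-2})\frac{H_ky_ky_k^TH_k}{\|y_k\|_{H_k}^2},\qquad \det A_{k+1}=\alpha^2\det A_k .
\end{equation}

\section{Related Work}
\citet[Chapter 3]{shor85} proved convergence of an idealized $r$-algorithm, with exact directional minimization, on piecewise smooth functions under a non-degeneracy condition. \citet{stetsyuk95} showed that this variant can stay forever at a non-optimal kink of a piecewise linear function. That trap relies on steps of length zero, which the standard implementation never takes. \citet{guolewis} study the matrix update at a fixed point, and report a numerical example on which it appears to cycle. They single out the line search as a fundamental difficulty of the method. Our counterexamples include the line search.

On the smooth side, \citet{blo} proved a linear rate for quadratics in two variables, and \citet{krutikov} give rates for methods of this type on smooth strongly convex functions. We know of no published guarantee that covers all convex functions. Dilating along $g_k$ instead of $y_k$ is well understood, since it leads to the ellipsoid method \citep{yn76,shor77}. We take the geometric growth of $h_k$ and the final volume comparison from that theory.

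The direct source of our positive result is \citet{gradagrad}, who build on \citet{mm20}. They use convexity to bound inner products of consecutive gradients by function value differences. These telescope, so steps with $v<0$ can be paid for without smoothness. They apply this to scalar and diagonal AdaGrad, and do not consider space dilation. As a stopping rule, \eqref{eq:v} is also the curvature condition of \citet{wolfe}, used here without any decrease condition.

Our counterexamples are built by prescribing a self-similar orbit and fitting a function to it, as \citet{dai} did for BFGS on non-convex functions. Their mechanism resembles the one \citet{reddi} found for Adam on a periodic sequence of losses: a preconditioner correlated with the current gradient can reverse the average direction of motion. Here all gradients must come from one convex function.

\section{Replacing the Sign Test}\label{sec:test}
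Fix a comparison point $u$, and measure lengths in units of the trial step:
\[
\Psi_k=\frac{\|x_k-u\|_{A_k}^2}{h_k^2},\qquad b_k=\frac{\ip{g_k}{x_k-u}}{h_k\|g_k\|_{H_k}} .
\]
Since $\|p_k\|_{A_k}=1$, one iteration gives the identity
\begin{equation}\label{eq:id}
q^2\Psi_{k+1}=\Psi_k-2m_kb_k+m_k^2+\lambda\,\frac{\ip{y_k}{x_{k+1}-u}^2}{h_k^2\|y_k\|_{H_k}^2}.
\end{equation}
After $\Psi_k$ come a progress term, a step error and a dilation error. Three things stand in the way of a bound.
\begin{enumerate}[i)]
\item If the search runs for long on a nearly flat slope, the step error exceeds the progress. The sign test permits this.
\item If the search ends too early, $y_k$ may be tiny compared to $g_k$ and $g_{k+1}$. The dilation error is then unrelated to the progress.
\item The volume of the ellipsoid $\{u:\Psi_k\le\text{const}\}$ changes by a factor $q^d/\alpha$ per iteration. Any remaining error must be absorbed by some $q<\alpha^{1/d}$.
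\end{enumerate}
The test \eqref{eq:v} removes the first two together. While $v<0$, each trial step certifies a decrease of $f$, and these decreases telescope. Once $v\ge0$, the difference $y_k$ is large.

\begin{lem}\label{lem:test}
Let $\rho=3/2$. Every search terminates, and
\[
\|g_k\|_{H_k}\le3\|y_k\|_{H_k},\qquad \|g_{k+1}\|_{H_k}\le2\|y_k\|_{H_k}.
\]
If $f\ge f(u)$ at all points evaluated up to $x_{k+1}$, then $b_k\ge\frac23(m_k-1)$.
\end{lem}

The third obstacle cannot be removed, and it is the origin of the threshold.

\section{The Convergence Threshold}\label{sec:main}

\subsection{Controlling the dilation error}
The dilation error involves $g_{k+1}$, so part of it must be charged to the next iteration. We do so with the potential $E_k=\Psi_k-\frac23b_k$.

\begin{lem}\label{lem:step}
Let $\rho=3/2$ and $K=1/(3\lambda)$, and suppose $f\ge f(u)$ at all points evaluated up to $x_{k+1}$. If $E_k\le K^2-5$, then
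\[
q^2E_{k+1}\le E_k+\min\{5,\,9-m_k\}\qquad\text{and}\qquad\Psi_{k+1}\le\alpha^2K^2 .
\]
\end{lem}

The potential therefore stays bounded when $q-1$ is at least of order $\lambda^2$. Point (iii) allows $q-1$ of order $\lambda/d$. These demands are compatible when $\lambda$ is at most of order $1/d$.

\begin{thm}\label{thm:pos}
Let $\mathcal B$ be a ball of radius $R$ around $x_0$ that contains a minimizer. Run Algorithm~\ref{alg} with $\rho=3/2$, $\lambda\le1/(100d)$, $q=\alpha^{1/(2d)}$ and $h_0\ge4\lambda R$. The least value $\hat f_T$ of $f$ at the points evaluated in $T\ge1$ iterations satisfies
\[
\hat f_T-f_*\le\frac{h_0}{2\lambda R}\,\alpha^{-T/(2d)}\Big(\max_{\mathcal B}f-f_*\Big).
\]
These iterations use at most $10T+R^2/h_0^2+1$ trial points.
\end{thm}

With $\lambda=1/(100d)$ and $h_0=4\lambda R$, relative accuracy $\epsilon$ costs $O(d^2\log(2/\epsilon))$ oracle calls. No smoothness, growth or non-degeneracy condition is needed.

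\subsection{When the method fails}
Neither the new test nor the restriction on $\alpha$ can be dropped.

\begin{thm}\label{thm:neg}
For every $\bar\alpha>1$ there is a constant $C$ with the following property. Let $h_0,R>0$ be arbitrary, and suppose that one of these holds:
\begin{enumerate}[(a)]
\item $\rho=\infty$, $\alpha>1$, $q\ge1$ and $d\ge7$;
\item $\rho$ is arbitrary, $\alpha\ge2$, $q=1$ and $d\ge6$;
\item $\rho$ is arbitrary, $1+C/d\le\alpha\le\bar\alpha$ and $q\ge1$.
\end{enumerate}
Then there are a convex polyhedral $f$ on $\R^d$, a point $x_0$ within distance $R$ of a minimizer, and $\epsilon>0$ such that $f\ge f_*+\epsilon$ at every point that Algorithm~\ref{alg} evaluates. In cases (b) and (c), the first trial point of every search passes the sign test.
\end{thm}

When every search has a single step, the standard implementation coincides with Algorithm~\ref{alg} for $q=q_1$, or for $q=q_1q_2$ if $n_h=1$. Case (b) therefore refutes its convergence for all recommended parameters. Case (c) does so for every fixed $\alpha>1$ and all $q_1,q_2\ge1$, in high enough dimension.

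\subsection{The dilation coefficient $\alpha$}
Call a pair $(\alpha,\rho)$ \emph{reliable} in dimension $d$ if, given $R$, some $h_0>0$ and $q\ge1$ make the best value found tend to $f_*$ for every convex $f$ with a minimizer within distance $R$ of $x_0$. The two theorems combine as follows.

\begin{cor}
For $d\ge7$, no pair $(\alpha,\infty)$ is reliable. The pair $(\alpha,3/2)$ is reliable if $\alpha\le1+1/(300d)$. No pair $(\alpha,\rho)$ with $1+C/d\le\alpha\le\bar\alpha$ is reliable.
\end{cor}

\section{A Worked Example}\label{sec:example}
The core of case (b) is the function
\[
f(x)=\max_{i\in\mathbb Z_5}\max\{x_i-(1+2\epsilon)x_{i+3}+\epsilon x_{i+4},\ -M_ix_i\},
\]
with $\epsilon$ small and the $M_i$ large. The steep pieces act as walls around the positive orthant. The origin is not optimal, because $f(\one)<0$.

Take $\alpha=2$ and $h=1$, and consider the limit $\epsilon\to0$, $M_i\to\infty$, in which every dilation is along a coordinate axis. Put $\theta=2^{-2/5}$ and start from the matrix $\diag(\theta^{-2i})$. Two iterations give, to three decimals,
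\begin{align*}
(0.423,\,0.320,\,0.243,\,0.010,\,0.008)&\to(-0.494,\,0.320,\,0.243,\,0.184,\,0.008)\\
&\to(0.006,\,0.320,\,0.243,\,0.184,\,0.008).
\end{align*}
The last point is $\theta$ times a cyclic shift of the first, and the matrix shifts and scales to match. The coordinate that ought to increase has always been dilated recently, so it hardly moves. The iterates spiral into the origin. A sixth variable serves only to place the start next to a minimizer.

\section{Discussion}
The threshold is located up to a constant factor, which we have not tried to optimize. The rate in Theorem~\ref{thm:pos} has the same order as that of the ellipsoid method, so it does not explain the much faster behavior seen in practice for $\alpha\in[2,4]$. Theorem~\ref{thm:neg} shows that any such explanation needs more than convexity. Our bad functions are poorly scaled, and we make no claim that they are typical. We have run no experiments.

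The negative results do not cover shrinking trial steps ($q<1$), or codes with restarts and other safeguards. Case (a) uses long searches, so it applies to the standard implementation only when $q_1=q_2=1$.

\section*{Conclusion}
The $r$-algorithm in its standard form is not a convergent method for convex minimization. A correlation test repairs it when the dilation per iteration is $1+O(1/d)$, and this order cannot be improved. Can a very different step rule, perhaps a randomized one, tolerate a constant $\alpha$? Can $\alpha$ be adapted during the run so as to keep both the guarantee and the practical speed?

\appendix
\section{Convergence Theory}
Unmarked norms of subgradients in this section, and inner products between them, are taken with respect to $H_k$.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $w_i=x_k-ih_kp_k$. If the subgradient $g$ at $w_i$ fails the test, convexity gives
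\[
f(w_{i-1})-f(w_i)\ge h_k\,g^Tp_k>\tfrac23h_k\|g_k\| .
\]
As $f$ is bounded below, the search terminates. Telescoping over $1\le i<m_k$,
\[
\tfrac23(m_k-1)h_k\|g_k\|\le f(x_k)-f(w_{m_k-1})\le f(x_k)-f(u)\le g_k^T(x_k-u),
\]
which is the bound on $b_k$. At termination $-\ip{y_k}{g_k}\ge\frac13\|g_k\|^2$, so $\|g_k\|\le3\|y_k\|$. Finally,
\[
\|g_{k+1}\|^2=\|y_k\|^2+2\ip{g_{k+1}}{g_k}-\|g_k\|^2\le\|y_k\|^2+\tfrac13\|g_k\|^2\le4\|y_k\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $m=m_k$, $b=b_k$, and
\[
\Psi'=\frac{\|x_{k+1}-u\|_{A_k}^2}{h_k^2}=\Psi_k-2mb+m^2,\qquad e=\frac{|y_k^T(x_{k+1}-u)|}{h_k\|y_k\|}.
\]
Using $b\ge\frac23(m-1)$ and $m\ge1$,
\begin{equation}\label{eq:delta}
\Psi'+b+1-E_k=1+m^2-\big(2m-\tfrac53\big)b\le\frac{-3m^2+22m-1}{9}\le\min\{5,9-m\}.
\end{equation}
Hence $\Psi'\le K^2$, and $e\le\sqrt{\Psi'}\le K$ by Cauchy--Schwarz. Identity \eqref{eq:id} reads $q^2\Psi_{k+1}=\Psi'+\lambda e^2$, so $\Psi_{k+1}\le\alpha^2K^2$.

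Next we bound $e$ in a second way. Since $H_{k+1}\preceq H_k$, Lemma~\ref{lem:test} gives
\[
0\le g_{k+1}^T(x_{k+1}-u)\le2qh_kb_{k+1}\|y_k\| .
\]
Also $g_k^T(x_{k+1}-u)=h_k(b-m)\|g_k\|$, and $|b-m|\le b+1$ because $m\le\frac32b+1$. Thus $e\le2qb_{k+1}+3(b+1)$, and
\[
\lambda e^2\le\lambda Ke=e/3\le\tfrac23q^2b_{k+1}+b+1 .
\]
So $q^2E_{k+1}\le\Psi'+b+1$, and \eqref{eq:delta} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}
Let $u\in\mathcal B$ satisfy $f(u)\le\hat f_T$. Then $E_0\le R^2/h_0^2\le9K^2/16\le K^2-5$. By Bernoulli's inequality and the bound on $\lambda$,
\[
q^{-2}=\Big(1-\frac{\lambda}{1+\lambda}\Big)^{1/(2d)}\le1-\frac{\lambda}{2d(1+\lambda)}\le1-45\lambda^2=1-\frac5{K^2}.
\]
Lemma~\ref{lem:step} now gives, by induction, $E_{k+1}\le K^2/q^2\le K^2-5$ for all $k<T$. It also gives $\Psi_T\le\alpha^2K^2$.

Write $\hat f_T-f_*=s(\max_{\mathcal B}f-f_*)$ with $s\in[0,1]$. By convexity, the argument above applies to every $u$ in the ball $(1-s)x_*+s\mathcal B$, which has radius $sR$. This ball therefore lies in $\{u:\|u-x_T\|_{A_T}\le\alpha Kh_T\}$. Comparing volumes and using $\det A_T=\alpha^{2T}$,
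\[
sR\le\alpha Kh_T\,\alpha^{-T/d}\le\frac{h_0}{2\lambda}\,\alpha^{-T/(2d)} .
\]

To count trial points, take $u=x_*$. Since $b_k^2\le\Psi_k$, we have $E_k\ge-1/9$. Hence $E_{k+1}\le q^2E_{k+1}+1\le E_k+10-m_k$. Summing gives $\sum_{k<T}m_k\le10T+R^2/h_0^2+1$.\qed

\section{Counterexamples}
We first describe limiting orbits with infinitely steep walls, which we call skeletons. We then turn skeletons into exact runs, and finally construct the skeletons that Theorem~\ref{thm:neg} needs. Unused variables can always be added, so a counterexample in one dimension gives one in every larger dimension. Throughout, $r=q/\alpha$.

\subsection{Skeletons}
A \emph{skeleton} in $\R^n$, $n\ge3$, has a period $N=nL$, a search length $m\ge1$, and the following data, indexed by $k\in\mathbb Z$:
\begin{itemize}
\item $N$-periodic coordinates $j_k$, with each coordinate occurring $L$ times per period;
\item positive diagonal matrices $D_k$, where $D_{k+1}$ is $D_k$ with entry $j_k$ multiplied by $\alpha^2$;
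\item $N$-periodic non-zero vectors $c_k$, and points $z_k,z_k'$ with
\end{itemize}
\begin{equation}\label{eq:skel}
z_k'=z_k-mq^{2k}\frac{D_k^{-2}c_k}{\|D_k^{-1}c_k\|},\qquad z_{k+1}=z_k'+\frac{rq^{2k}}{D_{k,j_k}}e_{j_k},\qquad z_{k+N}=\sigma z_k .
\end{equation}
Here $\sigma=q^{2N}\alpha^{-2L}$, and we require $\sigma\ne1$. With $\phi(x)=\max_l\ip{c_l}x$, we also require:
\begin{enumerate}[(S1)]
\item $z_k>0$, $z'_{k,j_k}<0$ and $c_{k+1,j_k}>0$.
\item $\ip{c_k}{z_k}>\max\{0,\ip{c_l}{z_k}\}$ whenever $l\not\equiv k\pmod N$.
\item The $m-1$ points that divide $[z_k,z_k']$ into equal parts are positive, and each $c_l$ attaining $\phi$ at one of them has $\ip{c_l}{z_k-z_k'}>0$.
\item If $m=1$: some $u$ with $0<u<z_0$ has $\phi(u)<\inf_{k\ge0}\phi(z_k)$ and $\ip{z_0-u}{z_0}_{D_0^2}<r^{-2}$.

If $m>1$: $\sigma<1$, $\phi(\one)<0$, and some coordinate of $z_0$ strictly exceeds that coordinate of $z_k'$ and of $z_{k+1}$ for all $k\ge0$.
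\end{enumerate}
For fixed $j_k$ and $D_k$, the vectors $c_k$ determine the points continuously, through
\begin{equation}\label{eq:close}
z_k=(1-\sigma)^{-1}\sum_{l=k}^{k+N-1}(z_l-z_{l+1}).
\end{equation}
So the conditions survive small changes of the $c_k$.

When $m=1$ it suffices to have $z_k\ge0$ and $0\le u\le z_0$, \emph{provided each coordinate that vanishes in some $z_k$ also vanishes in some $c_l$}. To see this, replace all zero entries of the $c_l$ by $(1-\sigma)\omega$, with $\omega>0$ small. The norms in \eqref{eq:skel} change by $O(\omega^2)$. By \eqref{eq:close}, each zero entry of $z_k$ becomes a positive multiple of $\omega$ plus $O(\omega^2)$. Then move $u$ slightly.

\subsection{From skeletons to exact runs}
\begin{lem}\label{lem:real}
Take a skeleton, with $\rho=\infty$ if $m>1$. There are $M_1,\dots,M_n$, $x_0$ and $A_0\succ0$ such that the method, started from $x_0$, $A_0$ and $h_0=1$ on
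\[
f(x)=\max\big\{\phi(x),\ \max_j(-M_jx_j)\big\},
\]
has $g_{2k}=c_k$, $g_{2k+1}=-M_{j_k}e_{j_k}$ and $x_{k+2N}=\sigma x_k$. The searches have lengths $m$ and $1$ in turn, and each ends at a point passing the sign test. We may take all $M_j$ arbitrarily large and, at the same time, $(A_{2k},x_{2k},x_{2k+1})$ arbitrarily close to $(D_k^2,z_k,z_k')$ for $0\le k\le N$.
\end{lem}

\begin{proof}
After a small perturbation, assume $c_{k+1,j_k}\ne c_{k+2,j_k}$ for all $k$. Put $\varepsilon_j=1/M_j$. The claimed subgradients produce, in one period, the $2N$ dilations along
\begin{equation}\label{eq:dirs}
e_{j_k}+\varepsilon_{j_k}c_k\quad\text{and then}\quad e_{j_k}+\varepsilon_{j_k}c_{k+1},\qquad 0\le k<N .
\end{equation}
These make sense for $\varepsilon_j=0$ too. The main task is to choose $\varepsilon>0$ and $A_0$ so that they map $A_0$ to $\alpha^{4L}A_0$.

Let $\mathcal C$ be the set of symmetric matrices with unit diagonal and other entries in $[-\eta,\eta]$, where $\eta<1/n$. Let $\Sigma=\{\varepsilon\ge0:\sum_j\varepsilon_j=\eta'\}$. For $X\in\mathcal C$, let $A=\Gamma_0X\Gamma_0$, with $\Gamma_0$ the positive diagonal matrix for which $A^{-1}$ and $D_0^{-2}$ have the same diagonal. Apply \eqref{eq:dirs} to $A$ to get $A'$. Define
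\[
X'_{ij}=\frac{A'_{ij}}{\sqrt{A'_{ii}A'_{jj}}},\qquad \xi_i=\log\frac{(A^{-1})_{ii}}{(A'^{-1})_{ii}}-4L\log\alpha .
\]
At $\varepsilon=0$ the dilations strictly increase each diagonal entry of $A$ and change nothing else, so $|X'_{ij}|<\eta$ for $i\ne j$. By compactness, $X'\in\mathcal C$ once $\eta'$ is small enough given $\eta$. Brouwer's theorem then gives a fixed point of
\[
(X,\varepsilon)\mapsto\big(X',\operatorname{proj}_\Sigma(\varepsilon+\xi)\big)
\]
on $\mathcal C\times\Sigma$. At this point $A'=\Gamma A\Gamma$ for a positive diagonal $\Gamma$, and $\xi_i=2\log\Gamma_i-4L\log\alpha$. Since $\det A'=\alpha^{4N}\det A$, we get $\sum_i\xi_i=0$. The projection condition says that $\xi_j=\max_i\xi_i$ whenever $\varepsilon_j>0$.

Suppose that $\varepsilon$ has a zero entry. By \eqref{eq:inv}, a dilation along $e_i$ multiplies the $i$th diagonal entry of the inverse by $\alpha^{-2}$, and no dilation increases it. So $\varepsilon_i=0$ implies $\xi_i\ge0$. Choose $k$ so that $i=j_k$ and $j=j_{k+1}$ have $\varepsilon_i=0<\varepsilon_j$. If $\xi_i=0$, then the dilations along $e_j+\varepsilon_jc_{k+1}$ and $e_j+\varepsilon_jc_{k+2}$ both leave that entry unchanged. By \eqref{eq:inv}, both vectors are then orthogonal to $He_i$, where $H$ is the inverse just before these two dilations. Hence $e_i^TH(c_{k+1}-c_{k+2})=0$. For small $\eta,\eta'$ this is impossible, as $H$ is close to a fixed positive diagonal matrix. Thus $\xi_i>0$. It follows that all entries of $\xi$ are non-negative and one is positive, which contradicts $\sum_i\xi_i=0$.

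So $\varepsilon>0$, all $\xi_i$ are equal and hence zero, and $A'=\alpha^{4L}A$. Put $A_0=A$. The claimed steps now scale by $\sigma$ in each period, and we choose $x_0$ so that $x_{2N}=\sigma x_0$. As $\eta,\eta'\to0$, the matrices and points of the first period tend to those of the skeleton.

It remains to check that this sequence is a run. By homogeneity, one period is enough. By (S1) and (S2), only the piece $c_k$ is active at $x_{2k}$. The point $x_{2k+1}$ has exactly one negative coordinate, so only the wall $j_k$ is active there. Condition (S1) implies $c_{k,j_k}>0$ and $c_{k+1,j_k}>0$. As the matrices are nearly diagonal, consecutive subgradients pass the sign test. By (S3), the intermediate trial points do not.
\end{proof}

\begin{lem}\label{lem:start}
A skeleton in $\R^n$ gives the conclusion of Theorem~\ref{thm:neg} in dimension $n+1$ for all $h_0,R>0$. This holds for every $\rho$, with one-step searches, if $m=1$, and for $\rho=\infty$ if $m>1$.
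\end{lem}

\begin{proof}
We prepend one iteration to the run of Lemma~\ref{lem:real}. Add a variable $t$ on which $f$ does not depend, and put $\hat A=\diag(A_0,1)$. The run stays in $t=0$. Suppose that $\hat u=(u,\tau)$ has $\tau>0$ and $\|\hat u-x_0\|_{\hat A}=m'/r$ for an integer $m'$. For large $M$, set
\[
a=\hat A(\hat u-x_0),\quad g_{-1}=Ma,\quad y=g_0-g_{-1},\quad A_{-1}=\hat A-(1-\alpha^{-2})\frac{yy^T}{\|y\|^2_{\hat A^{-1}}}.
\]
Then $A_{-1}^{-1}y=\alpha^2\hat A^{-1}y$, and dilating $A_{-1}$ along $y$ gives $\hat A$. Let $h_{-1}=1/q$, define $p_{-1}$ as in Algorithm~\ref{alg}, and put $x_{-1}=x_0+m'h_{-1}p_{-1}$. As $M\to\infty$ we have $x_{-1}-\hat u\to0$. We now add affine pieces so that the method really makes this iteration.

\emph{The case $m=1$.} Take $u$ from (S4), $m'=1$ and $M=\sqrt{\min_jM_j}$, and let the run approach the skeleton. A suitable $\tau$ exists, since $\|z_0-u\|_{D_0^2}^2\le\ip{z_0-u}{z_0}_{D_0^2}<r^{-2}$. Fix numbers with $\phi(u)<\ell_1<\ell_0<\inf_{k\ge0}\phi(z_k)$, and let
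\[
F=\max\{f,\ell,\ell_1\},\qquad \ell(x)=\ell_0+M\ip a{x-x_{-1}} .
\]
Eventually only $\ell$ is active at $x_{-1}$, the first $n$ entries of $a$ are negative, and $\ip a{x_{-1}}>0$. The last fact holds because the limit is $r^{-2}-\ip{z_0-u}{z_0}_{D_0^2}$. Hence $\ell(x_{2k})<\ell_0<f(x_{2k})$ for $k\ge0$.

At $x=x_{2k+1}$, with $j=j_k$, we have $\ell(x)\le\ell_0+M\|a\|\,|x_j|$ and $f(x)=M_j|x_j|$. Eventually $M\|a\|<M_j/2$ and $\ell_0<f(x_{2k})<f(x)/2$, uniformly in $k$ by homogeneity. So the new pieces are inactive along the run. The prepended search passes the sign test at $x_0$, since
\begin{equation}\label{eq:first}
\ip{g_0}{x_{-1}-x_0}\le f(x_{-1})-f(x_0)<0 .
\end{equation}
All evaluated points have $F\ge\ell_0$. The minimum $\ell_1$ is attained at $x_{-1}-(\ell_0-\ell_1)a/(M\|a\|^2)$.

\emph{The case $m>1$.} Fix a run close to the skeleton. Its evaluated points are bounded, and $x_0$ maximizes some coordinate $i$ among them. Let $B$ be the infimum of $f$ over these points. Take a positive multiple $u$ of $\one$ with $f(u)<B-1$. Choose $m'$, and with it $\tau$, so large that $\ip a{x-\hat u}\le-1$ at all these points. Let $\psi(x)=x_i-x_{0,i}+\gamma t$, with $\gamma$ chosen so that $\psi$ vanishes on $[x_{-1},x_0]$. Set
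\[
F=\max\{f,\ell,\ell',B-1\},\qquad \ell=B+Q\tau+M\ip a{x-x_{-1}},\qquad \ell'=B-1+Qt+M\psi .
\]
Here $Q>0$ is independent of $M$, and so large that $\ell'>f$ at the $m'-1$ intermediate trial points.

For large $M$, only $\ell$ is active at $x_{-1}$. Only $\ell'$ is active at the intermediate points, and it decreases along the search, so the search continues. From $x_0$ on, the new pieces are inactive, and \eqref{eq:first} ends the search at $x_0$. The values of $F$ at evaluated points are bounded away from $B-1$. The limit of $\nabla\psi$ is non-zero and orthogonal to $\hat u-x_0$, while $a$ is not orthogonal to it. So both $\psi$ and $\ip a\cdot$ decrease along some fixed direction. Moving $O(1/M)$ from $x_{-1}$ in that direction attains $F=B-1$.

In both cases $x_{-1}$ is within $O(1/M)$ of a minimizer, and $A_{-1}\preceq\hat A$. The method is affine invariant. For the desired initial step $h$, the change of variables $x\mapsto qhA_{-1}^{1/2}x$ makes the initial matrix $I$ and the initial step $h$. Finally take $M$ large in terms of $h$ and $R$.
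\end{proof}

\subsection{Cyclic skeletons}
Index coordinates by $\mathbb Z_n$, and let $Se_i=e_{i+1}$, $\theta=\alpha^{-2/n}$ and $\kappa=q^2\theta$. Take $N=n$, $j_k=k\bmod n$ and $D_0=\diag(1,\theta^{-1},\dots,\theta^{1-n})$, so that $D_1=\theta^{-1}SD_0S^T$. The sequences $c_k=S^kc_0$ and $z_k=\kappa^kS^kz_0$ satisfy \eqref{eq:skel} whenever
\begin{equation}\label{eq:cyc}
z_0'=\kappa Sz_0-re_0,\qquad \|D_0(z_0-z_0')\|=m,
\end{equation}
and $c_0$ is a positive multiple of $D_0^2(z_0-z_0')$. By symmetry, (S1)--(S3) need checking only at $k=0$, and the last part of (S1) reads $c_{0,n-1}>0$.

\begin{lem}\label{lem:fast}
If $n\ge3$ and $q^n>\alpha$, the conclusion of Theorem~\ref{thm:neg} holds in dimension $n+1$ for every $\rho$, with one-step searches.
\end{lem}

\begin{proof}
If $r\ge1$, take $f(x)=|x|$ on $\R$ and $0<x_0<\min\{R,h_0\}$. Step $k$ has length $h_0r^k$. By induction it crosses zero, and $|x_{k+1}|=h_0r^k-|x_k|>0$. Hence $|x_{k+2}|\ge|x_k|$ for all $k$.

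If $r<1$, take $z_0=b\theta^{n-1}e_{n-1}$. Then $D_0(z_0-z_0')=be_{n-1}+te_0$ with $t=r(1-rb)\le1/(4b)$. The sum $b^2+t^2$ is below $1$ at $b=1/\sqrt2$ and above $1$ at $b=1$. So it equals $1$ at some $b$ in between, where $0<t<b$. This gives \eqref{eq:cyc} with $m=1$ and $c_0=b\theta^{1-n}e_{n-1}+te_0$. Condition (S1) holds in its weak form, and (S2) holds because $t<b$. Since $\sigma>1$ and $b<1<1/r$, the weak form of (S4) holds with $u=0$. Each coordinate vanishes in some $c_l$, so Lemma~\ref{lem:start} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}(a)}
If $q^5\ge\alpha$, use Lemma~\ref{lem:fast} with $n=6$. Otherwise take $n=5$, so that $\kappa<1$. Let
\[
z_0=Zw+b\one,\qquad w=(1,\gamma,\kappa\gamma,0,0),\qquad \kappa<\gamma<1,\quad 0<b<r/\kappa .
\]
Then
\[
z_0-z_0'=Z\delta+(1-\kappa)b\one+re_0,\qquad \delta=(1,\gamma-\kappa,0,-\kappa^2\gamma,0).
\]
Let $Z\to\infty$ through values for which $m$ in \eqref{eq:cyc} is an integer. Put $c_0=D_0^2(z_0-z_0')/Z$, which tends to $D_0^2\delta$. Condition (S1) holds by the choice of $b$.

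At $\gamma=\kappa$ we have $D_0^2\delta=e_0-se_3$ with $s=q^6\theta^{-3}>1$. The inner products of its five shifts with $w$ are $1,\kappa,\kappa^2-s,-s\kappa,-s\kappa^2$. Fix $\gamma$ close to $\kappa$. For large $Z$, (S2) then holds, $\phi(\one)<0$, and $c_1$ attains $\phi$ at $z_0'$, because $z_0'/Z\to\kappa Sw$.

Next, $\ip{c_1}{z_0-z_0'}/Z\to\gamma-\kappa>0$. So each intermediate point $x$ has $\phi(x)\ge\ip{c_1}x>\phi(z_0')$, and any $c_l$ attaining $\phi(x)$ has $\ip{c_l}{x-z_0'}>0$. One trial step changes coordinate $0$ by an amount tending to $1/\|D_0\delta\|$. Choosing $b$ with $r-\kappa b<1/\|D_0\delta\|$ makes all intermediate points positive, which proves (S3).

For $k\ge0$, all entries of $z_k'$ and $z_{k+1}$ are at most $\kappa(Z+b)<z_{0,0}$. This gives (S4), and Lemma~\ref{lem:start} applies.\qed

\subsection{Proof of Theorem~\ref{thm:neg}(b)}
Take $n=5$ and $m=1$. Here $\kappa=\theta$ and $r=1/\alpha\le1/2$. Start with $c_0=e_0-e_3$, and put $\mu=\theta^3$, $\nu=\sqrt{1+\mu^2}$ and
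\[
z_0=(\zeta,\ \theta\zeta,\ \theta^2\zeta,\ \theta^3\tilde\zeta,\ \theta^4\tilde\zeta),\qquad \tilde\zeta=\frac{(1-\mu)/\nu-r}{1-r^2},\qquad \zeta=\tilde\zeta+\frac\mu\nu .
\]
Since $\theta^5=r^2$, we find $z_0-z_0'=(1,0,0,-\mu^2,0)/\nu$, as \eqref{eq:cyc} requires.

We have $\mu\le2^{-6/5}<0.44$, so $(1-\mu)/\nu>1/2$ and $\tilde\zeta>0$. Also
\[
\zeta=\frac{(1-r^2\mu)/\nu-r}{1-r^2}<\frac1{1+r}.
\]
Thus $z'_{0,0}=r^2\tilde\zeta-r<0$, and $\|D_0z_0\|^2<5\alpha^2/(1+\alpha)^2<r^{-2}$. The entries of $z_0$ are positive and decreasing. So $\ip{c_l}{z_0}=z_{0,l}-z_{0,l+3}$ equals some $V>0$ for $l=0$, equals $\theta V$ for $l=1$, and is negative otherwise. This is (S2).

Now replace $c_0$ by $e_0-(1+2\epsilon)e_3+\epsilon e_4$ with $\epsilon>0$ small. The strict inequalities persist, and we gain $c_{0,4}>0$ and $\phi(\one)<0$. Hence (S1) holds, and (S4) holds with $u$ a small positive multiple of $\one$. Lemma~\ref{lem:start} applies.\qed

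\subsection{Proof of Theorem~\ref{thm:neg}(c)}
Implicit constants in this proof depend only on $\bar\alpha$. Let $L$ be the least odd integer with $\Lambda:=\alpha^{2L}\ge16$. Then $\Lambda\le16\bar\alpha^4$ and $L=O(1/(\alpha-1))$. Let $P$ be the least odd integer for which $\chi=L/P$ is below a sufficiently small constant. Put $n=P+2$ and $N=nL$. It suffices to find a counterexample in dimension $O(P)$.

If $q^N>2$, apply Lemma~\ref{lem:fast} with $\lfloor N\log_2\alpha\rfloor+3=O(P)$ coordinates. So assume $q^N\le2$. Then $q=1+O(\chi)$ and $1/\Lambda\le\sigma\le1/4$.

We build a skeleton with $m=1$. Two \emph{slow} coordinates $\mathsf x,\mathsf y$ travel between their walls in short steps. The other $P$ coordinates form a \emph{ring} $\mathbb Z_P$ that encodes the time, so that the right piece is active at each step. We specify the points $z_k$, recover $z_k'$ from the second equation in \eqref{eq:skel}, and then read off $c_k$.

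\paragraph{The schedule}
Let $N_i=\lfloor iN/4\rfloor$ and $J=\lfloor P/5\rfloor$. Put $j_k=\mathsf x$ for $k=J,2J,\dots,LJ$, and $j_k=\mathsf y$ for $k=N_2+J,\dots,N_2+LJ$. At the other $PL$ indices of the period, $j_k$ runs through the ring in cyclic order. Let $\iota_k$ be the last ring coordinate visited before index $k$.

Take $D_{0,\mathsf x}=D_{0,\mathsf y}=1$. On the ring, take $D_{k,\iota_k-o}=\Delta_k\alpha^{-2o/P}$ for $0\le o<P$, where $\Delta_0=1$. This form is preserved, with $\Delta_k$ multiplied by $\alpha^{2/P}$ at each ring visit. For $|k|\le2N$, the entries of $D_k$ and the numbers $q^k$ are $\Theta(1)$. The estimates below refer to one period.

\paragraph{The slow coordinates}
The slow part of $z_k$ is $w_k+s_k$, and both terms scale by $\sigma$ per period. The path $w_k$ is piecewise linear in $k$, with values
\[
W(0,1),\quad W(0,2),\quad W(\sigma/4,0),\quad W(\sigma/2,0),\quad W(0,\sigma)
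\]
at $k=N_0,\dots,N_4$. Here $W=C_1L$, and the large constant $C_1$ is fixed before $\chi$.

The term $s_k$ is a sawtooth. Let $B_k=rq^{2k}/D_{k,j_k}$, and let $k<k'$ be consecutive visits to one slow coordinate. In that coordinate, let
\[
s_{k+1}=(1-N^{-2})B_k,\quad s_{k+2},\quad\dots,\quad s_{k'},\quad -N^{-2}B_{k'}
\]
be an arithmetic progression. Since $J\le k'-k\le N$ and $B_k,B_{k'}=\Theta(1)$, its decrement is positive and $O(1/P)$, and all $s_l$ are positive for large $N$.

The slow part of $z_k-z_k'$ is therefore $w_k-w_{k+1}$ plus these decrements. It is $O(1/P)$, while the slow part of $z_k$ is positive and $O(L)$. If $j_k$ is slow, that coordinate vanishes in $w_k,w_{k+1},w_{k+2}$. So $z'_{k,j_k}=-N^{-2}B_k<0$, and $z_{k+1}-z_{k+1}'$ is positive in coordinate $j_k$.

Let $u$ be supported on the slow coordinates, with both entries in $[1,3/2]$. We claim that
\begin{equation}\label{eq:mass}
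\ip u{z_k-z_k'}_{D_k^2}<0\quad\text{for all }k .
\end{equation}
In the first quarter $D_{\mathsf y}=1$. In the second $(D_{\mathsf x},D_{\mathsf y})=(\Lambda,1)$, in the third $D_{\mathsf x}=\Lambda$, and in the fourth both equal $\Lambda$. So $\ip u{w_{k+1}-w_k}_{D_k^2}$ is constant on each quarter. As $\Lambda^2\sigma\ge16$, its totals over the quarters are at least $W$, $4W-3W$, $4W$ and $4W$. Each term is thus at least $W/N=C_1/(P+2)$. The sawtooth contributes $O(1/P)$, with a constant independent of $C_1$. This proves \eqref{eq:mass} for large $C_1$.

\paragraph{The ring}
Each value of $\iota_k$ occurs at most $2L$ times per period. Choose periodic labels $o_k\in\{4,8,\dots,8L\}$ so that the pair $(\iota_k,o_k)$ determines $k$ modulo $N$. Let $\pi_k=\iota_k-o_k$. Let $i_k=\iota_k$ if $j_{k-1}$ is on the ring, and $i_k=\iota_k-1$ otherwise.

The coordinates $i_k,i_{k+1},\pi_k,\pi_{k+1}$ are distinct. Indeed, the first two lie within $1$ of $\iota_k$, and differ because slow visits are never consecutive. The last two lie at least $3$ behind $\iota_k$, and differ by the choice of labels.

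Let the ring part of $q^{-2k}D_kz_k$ be
\[
be_{i_k}+\delta_ke_{\pi_k},\qquad b=\frac{\alpha}{q(1+\alpha^2)},
\]
with $\delta_k$ periodic. Then the ring part of $q^{-2k}D_k(z_k-z_k')$ is
\[
be_{i_k}+\delta_ke_{\pi_k}-q^2\delta_{k+1}e_{\pi_{k+1}}\pm q^2be_{i_{k+1}} .
\]
The sign is negative if $j_k$ is slow. If $j_k$ is on the ring, then $i_{k+1}=j_k$ and the sign is positive, because $r-r^2b=q^2b$.

Let $\epsilon_k=O(1/P)$ be the norm of the slow part of $q^{-2k}D_k(z_k-z_k')$. The whole vector must have norm $1$. Writing $\delta_k^2=(1+q^4)^{-1}-b^2-\gamma_k$, this requirement becomes
\[
\gamma_k+q^4\gamma_{k+1}=\epsilon_k^2 .
\]
Since $N$ is odd, iterating $N$ times shows that there is a unique periodic solution, with $|\gamma_k|\le\sum_{l<N}\epsilon_l^2=O(\chi)$. So $\delta_k=\delta+O(\chi)$, where $\delta=\sqrt{1/2-b^2}\ge1/2\ge b$.

Set $c_k=D_k^2(z_k-z_k')/(q^{2k}\Delta_k)$. These vectors are periodic, and \eqref{eq:skel} holds. The formulas above give (S1) in its weak form. Each ring coordinate vanishes in some $c_l$, because the ring support of $c_l$ lies within $8L$ of $\iota_l$.

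\paragraph{Condition (S2)}
The vector $\tilde z_k=q^{-2k}\Delta_kz_k$ has ring entries $b+O(\chi)$ at $i_k$, $\delta+O(\chi)$ at $\pi_k$, and zero elsewhere. The entries of $c_k$ at these two coordinates obey the same estimates. Slow coordinates contribute $O(1/P)\cdot O(L)$ to any $\ip{c_l}{\tilde z_k}$. Hence
\[
\ip{c_k}{\tilde z_k}=b^2+\delta^2+O(\chi).
\]
The positive ring entries of $c_l$ are at most $\delta+O(\chi)$, and they lie in $\{\iota_l-1,\iota_l,\iota_l+1,\pi_l\}$. Suppose this set contains both $i_k$ and $\pi_k$. Since $i_k-\pi_k\in\{o_k-1,o_k\}$ and $P>16L+2$, this forces $\pi_k=\pi_l$ and $|o_k-o_l|\le2$. Then $o_k=o_l$ and $\iota_k=\iota_l$, so $l\equiv k$. For $l\not\equiv k$ we therefore have $\ip{c_l}{\tilde z_k}\le\delta^2+O(\chi)$. As $b=\Theta(1)$, (S2) follows for small $\chi$.

\paragraph{Condition (S4)}
In the second quarter, the ratio $z_{k,\mathsf x}/z_{k,\mathsf y}$ passes from below $1$ to above $1$, since $s_k=O(1)$ and $C_1$ is large. There the two coordinates move by $O(1/P)$ per step, and their sum is at least $\sigma W/4$. So at some index $k$ the ratio lies in $[1,3/2]$. Let $u$ be the slow part of this $z_k$. By \eqref{eq:mass} we have $\phi(u)<0$, and
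\[
q^{-4k}\ip{z_k-u}{z_k}_{D_k^2}=b^2+\delta_k^2=\tfrac12+O(\chi)<r^{-2}.
\]
Shift the indices so that this $k$ becomes $0$, and divide all points, including $u$, by $q^{2k}$. The result is a skeleton satisfying the weak form of (S4). Lemma~\ref{lem:start} gives a counterexample in dimension $P+3$.\qed

\end{document}
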